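# Sharp local convergence rates of the generalized natural residual neural networks at regular solutions of the NCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alcantara and Chen built three gradient neural networks for the nonlinear complementarity problem (NCP) from a generalized natural residual function with parameter $p>1$. They proved an error bound for uniform $P$-functions, assuming that the solution is exponentially stable, and left open how $p$ governs convergence. We answer this question near regular solutions of problems with $C^1$ data. These include the solution of every uniform $P$-problem and every solution, possibly degenerate or non-isolated, of every linear complementarity problem.

Each trajectory starting near a regular solution converges to a solution, and its length is at most a constant times the initial natural residual. Unless all nearby points are solutions, the worst-case error decays either exponentially, with an explicit optimal exponent, or exactly like $t^{-1/(2q-2)}$, where $q\in\{p,p+1,2p\}$ is given by a rank test. We also find the decay law of each trajectory converging to a regular solution. Without assuming regularity, we characterize exponential stability and show that its optimal exponent is strictly log-concave in $p$.

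**Keywords:** Natural Residual Function, Nonlinear Complementarity Problem, Neural Network, Convergence Rate

## 1. Motivation

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the problem NCP($F$) asks for a point $x$ with
$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0 .$$
Its solution set $\mathrm{SOL}(F)$ is the zero set of the natural residual
$$r(x)=\max_i r_i(x),\qquad r_i(x)=|\min\{x_i,F_i(x)\}| .$$
Let $p>1$ and $f(t)=\operatorname{sgn}(t)|t|^p$. Extending the families with odd $p$ from [5, 7], Alcantara and Chen [2] introduced
$$
\begin{aligned}
\phi_0(a,b)&=f(a)-[(a-b)_+]^p,\\
\phi_1(a,b)&=f(\max\{a,b\})-|a-b|^p,\\
\phi_2(a,b)&=f(\min\{a,b\})\,\phi_1(a,b),
\end{aligned}
$$
which they denote by $\widetilde\phi^p_{\rm NR}$, $\widetilde\phi^p_{\rm S-NR}$ and $\widetilde\psi^p_{\rm S-NR}$. Each choice of $\phi$ gives a merit function and a neural network with gain $\rho>0$:
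$$\Phi_i(x)=\phi(x_i,F_i(x)),\qquad \Psi=\tfrac12\sum_i\Phi_i^2,\qquad \dot x=-\rho\nabla\Psi(x),\quad x(0)=x^0. \tag{1}$$
Throughout, we put
$$(m,h)=(1,p)\ \text{ for }\phi_0,\phi_1,\qquad (m,h)=(p+1,2p)\ \text{ for }\phi_2,$$
so that $1\le m<h$.

The main result of [2], its Theorems 3.1 and 3.2, assumes that $F$ is a locally Lipschitz uniform $P$-function and that the solution $x^*$ is exponentially stable. (Differentiability of $F$ enters through (1).) It states that, for some $K,\omega>0$ and all feasible $x^0$ near $x^*$,
$$\|x(t)-x^*\|\le K\Big(\tfrac{p+1}{p}\sqrt{2\Psi(x^0)}\Big)^{1/h}e^{-\omega t}. \tag{2}$$
The exponential rate is thus a hypothesis, and its dependence on $p$ is not identified. The precise effect of $p$ is posed as an open question at the end of [2, Section 3].

We compute the rate. For a uniform $P$-function, the exact worst-case decay near $x^*$ turns out to be the following. Here *degenerate* means that $x_i^*=F_i(x^*)=0$ for some $i$.

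| | $x^*>0$ | nondegenerate, some $x_i^*=0$ | degenerate |
|---|---|---|---|
| $\phi_0$ | exponential | $t^{-1/(2p-2)}$ | $t^{-1/(2p-2)}$ |
| $\phi_1$ | exponential | exponential | $t^{-1/(2p-2)}$ |
| $\phi_2$ | $t^{-1/(2p)}$ | $t^{-1/(2p)}$ | $t^{-1/(4p-2)}$ |

*Table 1: Worst-case local decay of $\|x(t)-x^*\|$ for a uniform $P$-function.*

Our contributions are these.

(i) We replace (2) by a sharp error bound at every regular solution (Definition 2.1, Theorem 3.1). It needs neither stability, nor the $P$-property, nor feasibility of $x^0$. For affine $F$, every solution is regular.

(ii) We characterize exponential stability and describe how the optimal exponent varies with $p$ (Theorem 3.2). In particular, the hypotheses of (2) hold only in the three exponential cells of Table 1, and never for $\phi_2$.

(iii) We find the decay law of every trajectory converging to a regular solution, including the leading constant when the decay is algebraic (Theorem 3.3).

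Sufficient conditions for exponential stability of such networks appear in [1, 2, 6], and for later smoothed networks in [3]. For the D-gap merit function, a Kurdyka–Łojasiewicz inequality with exponent $1/2$ is proved in [16]. We know of no earlier determination of the algebraic rates of (1).

Several of our tools come from elsewhere. Deriving finite length and rates from a gradient inequality is Łojasiewicz's method [17]. A length bound that is linear in the initial size is known for relaxed projections onto subspaces [13]. The proof of Theorem 3.3 adapts the quotient technique behind the slow–fast alternative of Ghisi, Gobbino and Haraux [12], and the radial splitting of the gradient in [15]. For analytic potentials, Choi and Hung [8, 9] obtain asymptotic laws of the same form, and also convergence of the direction. Our $\Psi$ need not even be differentiable. The main new ingredient is a two-sided estimate of its gradient (Proposition 2.2), valid even when the active gradients are linearly dependent.

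Section 2 proves that estimate, and Section 3 contains the convergence theory. Section 4 compares the theory with the experiments of [2], and Section 5 concludes.

## 2. Properties of the Merit Functions

The letters $c,C$ denote positive constants that may depend on $F$, $p$ and the solution $x^*$ under study. We write $X\asymp Y$ if $cY\le X\le CY$, and $N_\delta$ for the open ball of radius $\delta$ about $x^*$.

The functions $\phi_0$ and $\phi_2$ are $C^1$, and $\phi_1$ is $C^1$ off the diagonal [2, Proposition 2.2]. Let $\partial\phi$ be the Clarke gradient. It equals $\{\nabla\phi\}$, except that
$$\partial\phi_1(a,a)=p|a|^{p-1}\operatorname{conv}\{(1,0),(0,1)\}.$$

**Lemma 2.1.** *Let $\mu=|\min\{a,b\}|$, $M=\max\{|a|,|b|\}$ and $(A,B)\in\partial\phi(a,b)$.*

**(a)** $c\mu^h\le|\phi|\le CM^{h-1}\mu$.

**(b)** $aA+bB=h\phi$, *and* $\mu(|A|+|B|)+|aA|+|bB|\le C|\phi|$.

**(c)** *If $a>0$ and $b/a\to0$, then*
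$$\phi^2=(1+o(1))\,p^2a^{2p-2}|b|^{2m},\qquad \phi B=(m+o(1))\,p^2a^{2p-2}|b|^{2m-2}b .$$
*For $\phi_1$ and $\phi_2$, the same holds with $(a,A)$ and $(b,B)$ interchanged. For $\phi_0$ and $a<b$, we have $\phi^2=|a|^{2p}$, $a\phi A=p\phi^2$ and $B=0$.*

**Proof.** If $a<b$, then $\phi_0=f(a)$ and all claims about $\phi_0$ are immediate. By symmetry, and by taking convex combinations on the diagonal, it remains to treat the branch $a\ge b$. There $\phi_0=\phi_1=f(a)-f(a-b)$ and $\phi_2=f(b)\phi_0$.

The elementary estimate $|f(s)-f(t)|\asymp(|s|+|t|)^{p-1}|s-t|$ gives $|\phi|\asymp M^{p-1}\mu^m$. Since $h=p-1+m$, this proves (a).

Differentiation gives $|A|+|B|\le CM^{p-1}\mu^{m-1}$, which bounds $\mu(|A|+|B|)$ and $|bB|$. The identity in (b) is Euler's identity, and it then bounds $|aA|$.

Finally, for $|b|<a$ we have $\phi^2=a^{2p-2}\theta(b/a)^2|b|^{2m}$, where $\theta(s)=(1-(1-s)^p)/s$ is analytic near $0$ and $\theta(0)=p$. This proves (c). □

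It is convenient to treat $x$ and $F$ alike. Put $g_i(x)=x_i$ and $g_{n+i}(x)=F_i(x)$. We call $\{i,n+i\}$ the $i$th *pair*, and write $j'$ for the other member of the pair containing $j$. Let $L$ be a common Lipschitz constant of the $g_j$, and hence of $r$, near $x^*$. Define
$$G(x)=\Big\{\xi=\sum_{j=1}^{2n}\lambda_j\nabla g_j(x)\ :\ (\lambda_i,\lambda_{n+i})\in\Phi_i(x)\,\partial\phi(x_i,F_i(x))\Big\}.$$
For $\phi_0$ and $\phi_2$ this is $\{\nabla\Psi(x)\}$.

A *trajectory* is a locally absolutely continuous curve with $\dot x=-\rho\xi$ and $\xi\in G(x)$ almost everywhere. This includes all classical and Filippov solutions of (1). Uniqueness is never needed.

**Lemma 2.2.** *Along any absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}\Psi(x(t))=\langle\xi,\dot x(t)\rangle$ for all $\xi\in G(x(t))$. Trajectories exist from every point, extend to $[0,\infty)$, and satisfy*
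$$\dot\Psi=-\rho\|\xi\|^2,\qquad \|x(t)-x^0\|\le\sqrt{\rho t\,\Psi(x^0)} . \tag{3}$$

**Proof.** The chain rule needs checking only for $\phi_1$ on the diagonal. For absolutely continuous $a,b$, we have $\dot a=\dot b$ almost everywhere on $\{a=b\}$. At such times $\frac d{dt}\phi_1(a,b)=f'(a)\dot a=A\dot a+B\dot b$ for all $(A,B)\in\partial\phi_1$.

The chain rule and the Cauchy–Schwarz inequality give (3). Local existence holds because $G$ is upper semicontinuous with nonempty compact convex values [11, §7], and (3) excludes blow-up. □

Set $M_i=\max\{|x_i|,|F_i(x)|\}$ and
$$\nu_i=\Phi_i^2/r_i\quad(\nu_i=0\text{ if }r_i=0),\qquad \nu=\max_i\nu_i .$$
For $j$ in the $i$th pair, Lemma 2.1 gives
$$|\lambda_j|\le C\nu_i,\qquad |\lambda_jg_j|\le C\Phi_i^2,\qquad \lambda_jg_j+\lambda_{j'}g_{j'}=h\Phi_i^2, \tag{4}$$
$$c\,r_i^{2h-1}\le\nu_i\le CM_i^{2h-2}r_i. \tag{5}$$
By part (c), there is also $\eta_0\in(0,1)$ such that
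$$|g_j|\le\eta_0\,g_{j'}\quad\Longrightarrow\quad\lambda_jg_j\ge\tfrac12\Phi_i^2 . \tag{6}$$

For a solution $\bar x$, let $\mathcal A(\bar x)=\{j:g_j(\bar x)=0\}$ be the active set, and let $\mathcal A_+(\bar x)=\{j:g_{j'}(\bar x)>0\}\subset\mathcal A(\bar x)$. For an index set $S$, let $Z_S=\{x:g_S(x)=0\}$, with $Z_\emptyset=\mathbb R^n$.

**Definition 2.1.** A solution $x^*$ is *regular* if there are $\kappa,\delta>0$ such that, for all $x\in N_\delta$:

(R1) $\operatorname{dist}(x,\mathrm{SOL}(F)\cap Z_S)\le\kappa\,(r(x)+\|g_S(x)\|)$ for every $S\subset\mathcal A(x^*)$;

(R2) $\operatorname{dist}(x,Z_S)\le\kappa\|g_S(x)\|$ for every solution $\bar x\in N_\delta$ and every $S\subset\mathcal A_+(\bar x)$.

Solutions close to a regular solution are again regular, because their active sets are contained in $\mathcal A(x^*)$.

**Proposition 2.1.** *A solution $x^*$ is regular in each of the following cases.*

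**(a)** *$F$ is affine.*

**(b)** *$\|x-x^*\|\le Cr(x)$ near $x^*$, and the gradients $\nabla g_j(x^*)$, $j\in\mathcal A_+(x^*)$, are linearly independent.*

**(c)** *All principal minors of $\nabla F(x^*)$ are nonzero. This holds if $F$ is a uniform $P$-function.*

**Proof.** (a) We use Hoffman's theorem [14]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. It gives (R2) at once.

For (R1), choose in each pair a member attaining $\min\{x_i,F_i(x)\}$. These members form a set $S'$, and $S'\subset\mathcal A(x^*)$ when $x$ is near $x^*$. The polyhedron $\{g\ge0,\ g_{S\cup S'}=0\}$ contains $x^*$ and lies in $\mathrm{SOL}(F)\cap Z_S$. The point $x$ violates each of its constraints by at most $r(x)+\|g_S(x)\|$. Only finitely many polyhedra occur, so (R1) follows.

(b) Condition (R1) is immediate. Since $x^*$ is isolated, (R2) concerns only $\bar x=x^*$, and follows from the implicit function theorem.

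(c) Near $x^*$ we have $\min\{x,F(x)\}=J_x(x-x^*)+o(\|x-x^*\|)$, where the $i$th row of $J_x$ is the gradient at $x^*$ of an active member of the $i$th pair. The determinant of any such matrix is $1$ or a principal minor of $\nabla F(x^*)$. These finitely many matrices are therefore nonsingular, and both conditions of (b) hold. Finally, the Jacobian of a uniform $P$-function is a $P$-matrix. □

The next result says that the terms of $\sum_j\lambda_j\nabla g_j$ cannot cancel, even though their sizes may differ greatly.

**Proposition 2.2.** *Let $x^*$ be regular. Then $\|\xi\|\asymp\nu(x)$ for all $x$ near $x^*$ and all $\xi\in G(x)$.*

**Proof.** The upper bound follows from (4). If the lower bound fails, there are $x^l\to x^*$ and $\xi^l\in G(x^l)$ with $\nu^l:=\nu(x^l)>0$ and $\xi^l/\nu^l\to0$. We pass to subsequences freely.

Assume that $\lambda_j^l/\nu^l\to\bar\lambda_j$, that $\nu_i(x^l)/\nu^l\to\bar\nu_i$, and that a fixed member of each pair attains the minimum at every $x^l$. Then
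$$\sum_j\bar\lambda_j\nabla g_j(x^*)=0. \tag{7}$$
The set $I=\{i:\bar\nu_i>0\}$ is nonempty. Put $\tau_l=\max_{i\in I}r_i(x^l)$, so that $0<\tau_l\to0$. Assume that $g_j(x^l)/\tau_l\to z_j\in[-\infty,\infty]$ for all $j$.

Let $S$ consist of those members $j$ of pairs in $I$ for which $z_j$ is finite. Then $S\subset\mathcal A(x^*)$. In each pair of $I$, the minimizing member lies in $S$. The other member either lies in $S$ or has limit $+\infty$.

We have $\bar\lambda_j=0$ for $j\notin S$. For pairs outside $I$, this follows from $|\lambda_j|\le C\nu_i$. For pairs in $I$, it follows from
$$|\lambda_j^l|\le C\,\Phi_i(x^l)^2/|g_j(x^l)|\le C\nu^l\tau_l/|g_j(x^l)| .$$
Apply (4) to the pairs of $I$ with two members in $S$, and (6) to the other pairs of $I$. For large $l$,
$$\sum_{j\in S}\lambda^l_jg_j(x^l)\ge\tfrac12\sum_{i\in I}\nu_i(x^l)r_i(x^l)\ge\tfrac12\tau_l\min_{i\in I}\nu_i(x^l).$$
Dividing by $\nu^l\tau_l$ and passing to the limit yields
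$$\sum_{j\in S}\bar\lambda_jz_j>0. \tag{8}$$

We claim that $\operatorname{dist}(x^l,Z_S)=O(\tau_l)$ along a subsequence. If $r(x^l)=O(\tau_l)$, this follows from (R1). Otherwise we may assume that $r(x^l)/\tau_l\to\infty$. For $i\in I$, (5) gives
$$c\,r(x^l)^{2h-1}\le\nu^l\le C\nu_i(x^l)\le CM_i(x^l)^{2h-2}\tau_l .$$
Hence $M_i(x^l)/r(x^l)\to\infty$. So each pair $i\in I$ has exactly one member $j\in S$, and $g_{j'}(x^l)=M_i(x^l)$.

By (R1) with the empty index set, there is a solution $\bar x^l$ within $\kappa r(x^l)$ of $x^l$. Then $g_{j'}(\bar x^l)>0$ for all $j\in S$ and large $l$. Thus $S\subset\mathcal A_+(\bar x^l)$, and (R2) proves the claim.

By the claim, we can choose $\tilde x^l\in Z_S$ such that $(x^l-\tilde x^l)/\tau_l$ converges to some $v$. Since $g$ is $C^1$, we get $z_j=\nabla g_j(x^*)^Tv$ for $j\in S$. Multiplying (7) by $v$ now contradicts (8). □

We close this section with the local form of $\Psi$ at an arbitrary solution $x^*$. Let
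$$\alpha=\{i:x_i^*>0\},\qquad\beta=\{i:x_i^*=F_i(x^*)=0\},\qquad\gamma=\{i:F_i(x^*)>0\}.$$
The *fast* pairs are those in $\alpha$ for $\phi_0$, and those in $\alpha\cup\gamma$ for $\phi_1$ and $\phi_2$. The others are *slow*. Let $U\subset\mathcal A_+(x^*)$ be the set of active members of fast pairs. Put
$$u=g_U,\qquad w_j=p\,g_{j'}(x^*)^{p-1}\ \ (j\in U),\qquad T=\{d:\nabla g_j(x^*)^Td=0\ \ \forall j\in U\}.$$
Let $W$ be the matrix with rows $w_j\nabla g_j(x^*)^T$, $j\in U$.

**Definition 2.2.** The *order* of $x^*$ is $q=m$ if the gradients $\nabla g_j(x^*)$ with $j\in U$ span the same space as those with $j\in\mathcal A(x^*)$. Otherwise it is $q=h$.

Write $y=x-x^*$ and let $y\to0$. By Lemma 2.1, a fast pair $i$ with active member $j$ has $r_i=|g_j|$ and
$$\Phi_i^2=(1+o(1))w_j^2|g_j|^{2m},\quad \lambda_j=(m+o(1))w_j^2|g_j|^{2m-2}g_j,\quad |\lambda_{j'}|\le C\Phi_i^2. \tag{9}$$
A slow pair satisfies
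$$\nu_i\le C\|y\|^{2h-2}r_i. \tag{10}$$
Split $\Psi=\Psi_{\rm f}+\Psi_{\rm s}$ and $\xi=\xi_{\rm f}+\xi_{\rm s}$ into the contributions of fast and slow pairs. Then
$$\Psi_{\rm f}\asymp\|u\|^{2m},\qquad\Psi_{\rm s}\le C\|y\|^{2h},\qquad\|\xi_{\rm s}\|\le C\|y\|^{2h-1}. \tag{11}$$
With $H_m(d)=\frac12\sum_{j\in U}w_j^2|\nabla g_j(x^*)^Td|^{2m}$, we also obtain
$$\Psi=H_m(y)+o(\|y\|^{2m}),\qquad\xi=\nabla H_m(y)+o(\|y\|^{2m-1}). \tag{12}$$

**Lemma 2.3.** *Let $x^*$ be regular of order $q$. Near $x^*$,*
$$\Psi\ge c\,r^{2q},\qquad\|\xi\|\ge c\,\Psi^{1-1/(2q)}, \tag{13}$$
*and $r\le C\|u\|$ if $q=m$. If all active gradients vanish at $x^*$, then $x^*$ is interior to $\mathrm{SOL}(F)$.*

**Proof.** Let $x^l\to x^*$ be non-solutions, let $\bar x^l$ be nearest solutions, and put $v^l=x^l-\bar x^l$. It is impossible that
$$\nabla g_j(x^*)^Tv^l=o(\|v^l\|)\qquad\text{for all }j\in\mathcal A(x^*). \tag{14}$$
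Indeed, near $x^*$ the minimum in each pair is attained by an active member. So (14) would give $r(x^l)=o(\|v^l\|)$, contrary to (R1). This proves the last assertion.

Let $q=m$. Solutions near $x^*$ lie in $Z_U$. If also $x^l\in Z_U$, then the estimate in (14) holds for $j\in U$, and hence for all active $j$. Therefore $Z_U$ and $\mathrm{SOL}(F)$ coincide near $x^*$, and (R2) gives $r\le C\|u\|$.

The first inequality in (13) now follows from (11) if $q=m$, and from Lemma 2.1(a) if $q=h$. The second follows from the first, since $\|\xi\|\ge c\nu\ge c\Psi/r$ at non-solutions. □

## 3. Stability Analysis

Łojasiewicz's argument applied to (13) bounds the length of a trajectory by $C\Psi(x^0)^{1/(2q)}$. This can be much larger than $r(x^0)$. We first prove a bound of the optimal order.

**Proposition 3.1.** *Let $x^*$ be regular. There are $K,\delta>0$ such that every trajectory with $x^0\in N_\delta$ converges to some $x^\infty\in\mathrm{SOL}(F)$, and*
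$$L^{-1}r(x(t))\le\|x(t)-x^\infty\|\le\int_t^\infty\|\dot x\|\le K\,r(x(t))\qquad\forall t\ge0. \tag{15}$$

**Proof.** By (3), a trajectory that meets $\mathrm{SOL}(F)$ stays at that point. So assume $r_0:=r(x^0)>0$.

*Step 1: a reference solution.* Let $\eta\in(0,\frac14]$ be a constant, fixed in Step 2. Put $\kappa'=\kappa(1+\sqrt{2n})$ and $\Gamma=1+L\kappa'(1+2/\eta)$. One of the $2n+1$ intervals $(\Gamma^lr_0,\Gamma^{l+1}r_0]$, $0\le l\le2n$, contains none of the numbers $|g_j(x^0)|$. Call it $(\tau,\Gamma\tau]$.

For small $\delta$, the set $S=\{j:|g_j(x^0)|\le\tau\}$ lies in $\mathcal A(x^*)$. By (R1), there is a solution $\bar x\in Z_S$ with $\|x^0-\bar x\|\le\kappa'\tau$. With $R=2\kappa'\tau$, we obtain
$$\|x^0-\bar x\|\le R/2,\qquad R\le Cr_0,\qquad g_j(\bar x)\in\{0\}\cup[LR/\eta,\infty)\quad\forall j.$$
Let $\mathcal B$ be the closed ball of radius $R$ about $\bar x$. If $j\in\mathcal A_+(\bar x)$ and $a=g_{j'}(\bar x)$, then on $\mathcal B$
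$$|g_j|\le\eta a,\qquad|g_{j'}-a|\le\eta a. \tag{16}$$

*Step 2: outward motion is small.* For $x\in\mathcal B$, consider the sum $\sum_j\lambda_j(g_j(x)-g_j(\bar x))$. A pair whose members both vanish at $\bar x$ contributes $h\Phi_i^2$. If $\eta/(1-\eta)\le\eta_0$, then by (4), (6) and (16) every other pair contributes at least
$$\Big(\frac12-\frac{C\eta}{1-\eta}\Big)\Phi_i^2 ,$$
where $C$ is the constant in (4). Fix $\eta$ so small that all contributions are nonnegative.

We have $\sum_j|\lambda_j|\le C\|\xi\|$ by Proposition 2.2, and the $\nabla g_j$ are continuous. It follows that
$$\langle\xi,x-\bar x\rangle\ge-\varepsilon\|\xi\|\,\|x-\bar x\|\qquad\text{on }\mathcal B,$$
where $\varepsilon\to0$ as $\delta\to0$. Hence, while the trajectory is in $\mathcal B$,
$$\tfrac d{dt}\|x-\bar x\|\le\varepsilon\|\dot x\|. \tag{17}$$

*Step 3: the length inside $\mathcal B$.* If pair $i$ is fast at $\bar x$, with positive value $a$ there, put $\chi_i(s)=(s/a^{2p-2})^{1/(2m)}$. If it is slow at $\bar x$, put $\chi_i(s)=s^{1/(2h)}$. In the first case $\Phi_i^2\asymp a^{2p-2}r_i^{2m}$ on $\mathcal B$, by (16) and the proof of Lemma 2.1. In the second, $cr_i^{2h}\le\Phi_i^2\le CR^{2h}$. Since $r_i\le LR$, in both cases
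$$c\,r_i\le\chi_i(\Phi_i^2)\le CR\qquad\text{on }\mathcal B,$$
with constants independent of $x^0$, $\bar x$ and $R$.

At a non-solution in $\mathcal B$, choose $i$ maximizing $\Phi_i^2$. Then $\Phi_i^2\asymp\Psi$, so $\chi_i(\Psi)\le C_0R$, and Proposition 2.2 gives $\|\xi\|\ge c\Psi/\chi_i(\Psi)$. By (3),
$$\|\dot x\|=\frac{-\dot\Psi}{\|\xi\|}\le C(-\dot\Psi)\sum_i\frac{\chi_i(\Psi)}{\Psi}\,\mathbf 1_{\{\chi_i(\Psi)\le C_0R\}} .$$
Each $\chi_i$ is a multiple of a power with exponent at least $1/(2h)$. Therefore
$$\int_{\{s>0\,:\,\chi_i(s)\le C_0R\}}\frac{\chi_i(s)}{s}\,ds\le2hC_0R .$$
As $\Psi$ is nonincreasing, the length up to the first exit from $\mathcal B$ is at most $C_1R$, with $C_1$ independent of $\delta$.

*Step 4: conclusion.* Take $\delta$ so small that $\varepsilon C_1<1/2$. By (17), the trajectory never reaches the boundary of $\mathcal B$. Its total length is thus at most $C_1R\le Kr_0$, and it converges. The limit is a solution, because $\int_0^\infty\|\xi\|<\infty$ and $\|\xi\|\ge cr^{2h-1}$.

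After shrinking $\delta$, the same bound applies with any $x(t)$ as the initial point. The first inequality in (15) is the Lipschitz property of $r$. □

We can now prove the main theorem. It excludes only the trivial case in which all points near $x^*$ are solutions.

**Theorem 3.1.** *Let $F$ be $C^1$, $p>1$ and $\phi\in\{\phi_0,\phi_1,\phi_2\}$. Let $x^*$ be a regular solution of order $q$ that is not interior to $\mathrm{SOL}(F)$.*

**(a)** *Suppose $q=1$. Put $\omega^*=\rho\sigma^2$, where $\sigma$ is the smallest positive singular value of $W$. For every $\omega\in(0,\omega^*)$ there are $K,\delta>0$ such that all trajectories with $x^0\in N_\delta$ satisfy*
$$\|x(t)-x^\infty\|\le K\,r(x^0)\,e^{-\omega t}\qquad\forall t\ge0 .$$
*No such bound holds with $\omega>\omega^*$.*

**(b)** *Suppose $q>1$. There are $K,c,\delta>0$ such that all trajectories with $x^0\in N_\delta$ satisfy*
$$\|x(t)-x^\infty\|\le K\min\big\{r(x^0),\ (\rho t)^{-1/(2q-2)}\big\}\qquad\forall t>0 .$$
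*Conversely, for every $s\in(0,\delta]$ and $t>0$, there is $x^0\in N_s$ all of whose trajectories satisfy*
$$\|x(t)-x^\infty\|\ge c\min\big\{s,\ (\rho t)^{-1/(2q-2)}\big\}.$$

**Proof.** By (15), the trajectories stay as close to $x^*$ as we wish when $\delta$ is small. By Lemma 2.3, some active gradient is nonzero. In particular, $W\ne0$ if $q=m$.

(a) Here $m=1$ and $r\asymp\|u\|$. Given $x$ near $x^*$, let $\bar x$ be a nearest solution and put $v=W(x-\bar x)$. We have $u(\bar x)=0$ and $\|x-\bar x\|\le C\|u\|$. Hence $w_jg_j(x)=v_j+o(\|u\|)$ for $j\in U$, as $x\to x^*$. So $\|v\|\asymp r$, and (9) and (10) give
$$\Psi=(\tfrac12+o(1))\|v\|^2,\qquad\xi=W^Tv+o(\|v\|).$$
Since $v$ lies in the range of $W$, we have $\|W^Tv\|\ge\sigma\|v\|$. Thus $\dot\Psi\le-2\omega\Psi$ near $x^*$. The bound follows from $\Psi\asymp r^2$ and (15).

For optimality, let $d$ be a unit eigenvector of $W^TW$ for $\sigma^2$, and take $x^0=x^*+sd$. By (12) and (15), $\dot y=-\rho W^TWy+o(s)$ uniformly in time. For fixed $t$, this gives $y(t)/s\to e^{-\omega^*t}d$ as $s\to0$. Since $Wd\ne0$,
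$$\liminf_{s\to0}\,r(x(t))/s\ge ce^{-\omega^*t},$$
with $c$ independent of $t$. A bound with exponent $\omega$ would give $r(x(t))/s\le KL^2e^{-\omega t}$. Letting $t\to\infty$ shows that $\omega\le\omega^*$.

(b) By (3) and (13), $\frac d{dt}\Psi^{-(q-1)/q}\ge c\rho$ while $\Psi>0$. Hence
$$r(x(t))\le C\Psi(x(t))^{1/(2q)}\le C(\rho t)^{-1/(2q-2)}.$$
Applying (15) at times $t$ and $0$ gives the upper bound.

For the converse, we construct for all small $\tau>0$ a point $x^0$ with
$$\|x^0-x^*\|<2\tau,\qquad r(x^0)\ge c_1\tau,\qquad\Psi(x^0)\le C_1\tau^{2q}. \tag{18}$$
If $q=m$, choose an active $j$ and a unit vector $d$ with $\nabla g_j(x^*)^Td<0$, and take $x^0=x^*+\tau d$. If $q=h$, such $j$ and $d$ can be chosen with $d\in T$. Then $u(x^*+\tau d)=o(\tau)$, so (R2) provides $x^0=x^*+\tau d+o(\tau)$ in $Z_U$. In both cases $r(x^0)\ge-g_j(x^0)\ge c_1\tau$, and (11) gives the bound on $\Psi$.

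By (3) and (18),
$$r(x(t))\ge c_1\tau-L\sqrt{C_1\rho t}\,\tau^q\ge c_1\tau/2$$
whenever $\tau\le c_2(\rho t)^{-1/(2q-2)}$, for a suitable $c_2$. Take $\tau=\min\{s/2,\ c_2(\rho t)^{-1/(2q-2)}\}$ and use (15). □

**Corollary 3.1.** *If all principal minors of $\nabla F(x^*)$ are nonzero, then all trajectories starting near the solution $x^*$ converge to it, and their exact worst-case decay is given by Table 1.*

**Proof.** By the proof of Proposition 2.1(c), $x^*$ is regular and isolated, and any choice of one active gradient from each pair is a basis. So $q=m$ exactly when all pairs are fast. Apply Theorem 3.1. □

Next we determine when the stability hypothesis of (2) holds. Recall that $x^*$ is exponentially stable if, for some $\omega>0$, all trajectories starting near $x^*$ satisfy $\|x(t)-x^*\|\le Ce^{-\omega t}\|x^0-x^*\|$.

**Theorem 3.2.** *Let $F$ be $C^1$, $p>1$, and let $x^*$ be any solution.*

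**(a)** *For $\phi_0$, the point $x^*$ is exponentially stable if and only if $x^*>0$ and $\nabla F(x^*)$ is nonsingular. For $\phi_1$, it is so if and only if $\beta=\emptyset$ and $\nabla F(x^*)_{\alpha\alpha}$ is nonsingular or empty. For $\phi_2$, it never is.*

**(b)** *In the stable cases, let $J$ be the matrix whose $i$th row is the active gradient of the $i$th pair. Let $D=\operatorname{diag}(x^*+F(x^*))$, with extreme diagonal entries $D_{\min}$ and $D_{\max}$. Then the optimal exponent is*
$$\omega^*(p)=\frac{\rho\,p^2}{\|J^{-1}D^{1-p}\|^2},$$
*and this expression is strictly log-concave on $[1,\infty)$.*

*If $D_{\min}\ge1$, it increases strictly to infinity. If $D_{\min}<1$, it tends to zero and has a unique maximizer $p^*\in[1,\infty)$, with $p^*\ge1/\log(1/D_{\min})$. If $D_{\max}<1$, then also $p^*\le\max\{1,\,1/\log(1/D_{\max})\}$.*

**Proof.** (a) The set $U$ has at most $n$ elements. So the stated conditions amount to $m=1$ and $T=\{0\}$.

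If they hold, then $r(x)\asymp\|x-x^*\|$. Hence $x^*$ is isolated, regular by Proposition 2.1(b), and of order $1$. Theorem 3.1(a) gives exponential stability.

Conversely, exponential stability provides a time $t_1$ with $\|x(t_1)-x^*\|\le\frac12\|x^0-x^*\|$ for all $x^0$ near $x^*$. By (3),
$$\Psi(x^0)\ge\|x^0-x^*\|^2/(4\rho t_1).$$
In view of (12), this forces $m=1$ and $T=\{0\}$.

(b) The formula follows from $W=pD^{p-1}J$. Put
$$N(p)=\|J^{-1}D^{1-p}\|^2=\max_{\|v\|=1}\sum_iD_{ii}^{2-2p}(J^{-T}v)_i^2 .$$
Sums and suprema of log-convex functions are log-convex. Therefore $\log\omega^*=\log\rho+2\log p-\log N$ is strictly concave.

The same expression gives $D_{\max}^{-2s}\le N(p+s)/N(p)\le D_{\min}^{-2s}$ for $s>0$. So the one-sided derivatives of $\frac12\log\omega^*$ lie between $1/p+\log D_{\min}$ and $1/p+\log D_{\max}$.

Finally, $\sigma$ is at most the norm of any row of the nonsingular matrix $W$. Hence $\omega^*\to0$ if $D_{\min}<1$. All assertions follow. □

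Theorem 3.1 concerns the worst case. To describe single trajectories, define
$$H_h(d)=\tfrac12\sum_{i\in\beta}\phi\big(d_i,\nabla F_i(x^*)^Td\big)^2+\tfrac12\sum_{i\in\gamma}|d_i|^{2p},$$
where the second sum is present only for $\phi_0$. Let $G_h(d)$ be its termwise gradient, formed with $\partial\phi$ as in the definition of $G$, and let $G_m=\{\nabla H_m\}$. Let $P_h$ be the orthogonal projection onto $T$, and let $P_m$ be the identity. For $k\in\{m,h\}$, put
$$\mathcal C_k=\{d:\ \|d\|=1,\ P_kd=d,\ P_k\zeta\in\mathbb Rd\text{ for some }\zeta\in G_k(d)\},\qquad\Sigma_k=H_k(\mathcal C_k).$$
Thus $\Sigma_k$ consists of the critical values of $H_k$ on the unit sphere of the range of $P_k$. It depends only on $\phi$, $x^*$, $F(x^*)$ and $\nabla F(x^*)$.

**Lemma 3.1.** *The sets $\Sigma_m$ and $\Sigma_h$ are finite.*

**Proof.** This is the definable Sard argument, as in [4]. The set $\mathcal C_k$ is definable in the real exponential field, which is o-minimal [18]. It is therefore a finite union of connected $C^1$ manifolds [10, Chapter 7].

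Along a $C^1$ curve $d(s)$ in $\mathcal C_k$, we have $P_k\dot d=\dot d$ and $\dot d\perp d$. The chain rule in Lemma 2.2 applies equally to $H_k$. With $\zeta$ as in the definition of $\mathcal C_k$, it gives $\frac d{ds}H_k(d)=\langle P_k\zeta,\dot d\rangle=0$ almost everywhere. So $H_k$ is constant on each of the manifolds. □

**Theorem 3.3.** *Let $F$ be $C^1$ and $p>1$, and let a nonconstant trajectory converge to a regular solution $x^*$.*

**(a)** *There are $k\in\{m,h\}$ and a positive $\Lambda\in\Sigma_k$ such that*
$$\lim_{t\to\infty}t^{-1}\log\|x(t)-x^*\|=-2\rho\Lambda\qquad\text{if }k=1,$$
$$\lim_{t\to\infty}\big(4k(k-1)\Lambda\rho t\big)^{1/(2k-2)}\,\|x(t)-x^*\|=1\qquad\text{if }k>1.$$

**(b)** *If $q=m$, then $k=m$. If $q=h$, then for every $\varepsilon>0$ there is $\delta>0$, independent of the trajectory, such that $k=h$ whenever*
$$x^0\in N_\delta\qquad\text{and}\qquad\|P_h(x^0-x^*)\|\ge\varepsilon\|x^0-x^*\| .$$

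**Proof.** Rescale time so that $\rho=1$, and put $E(t)=\|y(t)\|$. By (12), $\|\xi\|\le CE$ near $x^*$, so $x^*$ is not reached in finite time. No other solution is reached either, since the trajectory would stop there. Thus $E,\Psi>0$.

Choose $t_0$ such that the trajectory stays in a small fixed ball about $x^*$ for $t\ge t_0$. Then (15) gives $r\asymp E$, even if $x^*$ is not isolated. With (11) and Proposition 2.2, we get
$$cE^{2h}\le\Psi\le CE^{2m},\qquad\Psi\le CE\|\xi\|,\qquad\Psi_{\rm f}\le C\|u\|\,\|\xi\|. \tag{19}$$
Since $P_h\nabla g_j(x^*)=0$ for $j\in U$, (9) and Proposition 2.2 also give
$$P_h\xi_{\rm f}=o(\|\xi\|)\qquad\text{as }x\to x^*. \tag{20}$$
We discard the null set of times at which the differential identities fail.

*Step 1: choice of $k$.* For $k\in\{m,h\}$, let $Q_k=\Psi/E^{2k}$. Then
$$\frac d{dt}\log Q_k=-\frac{\|\xi\|^2}{\Psi}+\frac{2k\langle\xi,y\rangle}{E^2}\le-\frac{\|\xi\|}{E}\Big(\frac{E\|\xi\|}{\Psi}-2h\Big). \tag{21}$$
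Choose $K_1$ with $\Psi_{\rm s}\le\frac12K_1E^{2h}$. If $Q_h\ge K_1$, then $\Psi\le2\Psi_{\rm f}$, and so
$$E\|\xi\|/\Psi\ge cE/\|u\|\ge c\,Q_m^{-1/(2m)}.$$
Hence there is $\varepsilon_0>0$ such that both quotients have nonpositive derivative whenever $Q_h\ge K_1$ and $Q_m\le2\varepsilon_0$. Take the ball so small that $K_1E^{2h-2m}\le\varepsilon_0$. Then $Q_m\ge\varepsilon_0$ implies $Q_h\ge K_1$.

If $Q_m>\varepsilon_0$ for all $t\ge t_0$, put $k=m$. Otherwise $Q_m(t_1)\le\varepsilon_0$ for some $t_1\ge t_0$. After $t_1$, the quotient $Q_m$ cannot rise above $\varepsilon_0$, and consequently $Q_h$ cannot rise above $\max\{K_1,Q_h(t_1)\}$. In this case put $k=h$.

By (19), $Q:=Q_k\asymp1$ in both cases. If $k=h$, then also
$$\|u\|\le CE^{h/m}=o(E),\qquad\Psi_{\rm f}=o(E\|\xi\|). \tag{22}$$

*Step 2: an approximate Euler identity.* Since $\sum_j|\lambda_j|\le C\|\xi\|$, Lemma 2.1 and (9) give
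$$
\begin{aligned}
\langle\xi,y\rangle&=\sum_j\lambda_j(g_j(x)-g_j(x^*))+o(E\|\xi\|)\\
&=(2m+o(1))\Psi_{\rm f}+2h\Psi_{\rm s}+o(E\|\xi\|).
\end{aligned}
$$
If $k=m$, then $\Psi_{\rm s}=o(\Psi)$. If $k=h$, we have (22). In both cases, (19) yields
$$\langle\xi,y\rangle=2k\Psi+o(E\|\xi\|). \tag{23}$$
Let $\xi^\perp$ be the component of $\xi$ orthogonal to $y$. Substituting (23) into the equality in (21) gives
$$\frac d{dt}\log Q=-\frac{\|\xi^\perp\|^2+o(\|\xi\|^2)}{\Psi}. \tag{24}$$

*Step 3: identification of limits.* Suppose that $Q\to\Lambda$ and $\xi^\perp=o(\|\xi\|)$ along some times $t_l\to\infty$. We show that $\Lambda\in\Sigma_k$.

Assume that $y/E\to d$. By (23), $E\|\xi\|=(2k+o(1))\Psi$ and $\xi/E^{2k-1}\to2k\Lambda d$. If $k=m$, then (12) gives $H_m(d)=\Lambda$ and $\nabla H_m(d)=2m\Lambda d$.

If $k=h$, then (22) gives $d\in T$ and $\Psi_{\rm f}=o(\Psi)$. Homogeneity of $\phi$ then yields $H_h(d)=\Lambda$. Since $\partial\phi$ is homogeneous and has closed graph, $\xi_{\rm s}/E^{2h-1}$ converges along a subsequence to some $\zeta\in G_h(d)$. By (20), $P_h\zeta=2h\Lambda d$. So $\Lambda\in\Sigma_k$ in both cases.

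*Step 4: convergence of $Q$.* Suppose that $\liminf Q<\limsup Q$. By Lemma 3.1, some $\Lambda\notin\Sigma_k$ lies strictly between them. As $Q$ is locally absolutely continuous and crosses $\Lambda$ upward infinitely often, there are $t_l\to\infty$ with $Q(t_l)\to\Lambda$ and $\dot Q(t_l)>0$. At these times $\xi^\perp=o(\|\xi\|)$ by (24), which contradicts Step 3.

Thus $Q\to\Lambda$ for some $\Lambda>0$. If $\Lambda\notin\Sigma_k$, Step 3 gives $\|\xi^\perp\|\ge c\|\xi\|$ for large $t$. Then (24) implies $\frac d{dt}\log Q\le\frac{c^2}2\frac d{dt}\log\Psi$. This forces $Q\to0$, a contradiction. Hence $\Lambda\in\Sigma_k$.

*Step 5: integration.* By (23), $-\dot E=2k\Psi/E+o(\|\dot x\|)$. Put $\widehat E(t)=\int_t^\infty2k\Psi/E$, which is finite by (15) and (19). Integrating and using (15), we get $E=\widehat E+o(E)$. Therefore
$$\frac{d\widehat E}{dt}=-(2k\Lambda+o(1))\,\widehat E^{\,2k-1},$$
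and integrating this relation proves (a).

*Step 6: proof of (b).* If $q=m$, then (13) gives $\Psi\ge cE^{2m}$, which excludes $k=h$.

Now let $q=h$. For small $\delta$, we may take $t_0=0$ by (15). If $k=m$, then $Q_m>\varepsilon_0$ at all times, so $\|\xi\|\ge cE^{2m-1}$ by (19). With (11) and (20), this gives $\|P_h\xi\|\le\varepsilon(\delta)\|\xi\|$ along the whole trajectory, where $\varepsilon(\delta)\to0$ as $\delta\to0$. Hence
$$\|P_h(x^0-x^*)\|\le\varepsilon(\delta)\int_0^\infty\|\dot x\|\le\varepsilon(\delta)KL\|x^0-x^*\|.$$
It suffices to choose $\delta$ with $\varepsilon(\delta)KL<\varepsilon$. □

**Example 3.1.**

(a) The restriction to nearby initial points is needed, even for strongly monotone affine $F$. Let $n=1$ and $F(x)=x/2-1$, with solution $x^*=2$. For $\phi_0$ and $\phi_1$, we have $\Phi(x)=f(x)-(1+x/2)^p$ near $0$, so $\Psi'(0)=p/2>0$. No trajectory with $x^0\le0$ can pass the origin.

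(b) Condition (R2) cannot simply be omitted. Take $F(x)=(x_2^2,1)$, $x^*=(1,0)$, $\phi=\phi_0$ and $p=3$. The nearby solutions are the points with $x_2=0$, so (R1) holds, and $q=3$. However, $\dot x_2=-\rho(18+o(1))x_2^3$ and $\dot x_1=O(\rho x_2^4)$ near $x^*$. The error is therefore $O(t^{-1/2})$ uniformly, and the lower bound $ct^{-1/4}$ fails.

**Remark 3.1.**

(a) For $C^1$ data, the hypotheses of (2) imply $q=1$, by Theorem 3.2. Feasible points satisfy $r\le(2\Psi)^{1/(2p)}$, because $a^p-(a-b)^p\ge b^p$ for $a\ge b\ge0$. So Theorem 3.1(a) implies (2). It also reduces the prefactor from order $\Psi(x^0)^{1/(2p)}$ to the optimal order $\Psi(x^0)^{1/2}$.

(b) At an isolated regular solution with $q>1$, the worst-case rate is typical. All nearby trajectories converge to $x^*$, and $T\ne\{0\}$ if $q=h$. By Theorem 3.3(b), the initial points that admit a trajectory with $k\ne q$ have Lebesgue density zero at $x^*$.

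(c) For affine $F$, Theorem 3.3 applies to every nonconstant trajectory that has a solution as a cluster point. Indeed, Propositions 2.1(a) and 3.1 show that the trajectory converges to that point.

## 4. Discussion of Numerical Results

We compare our formulas with the experiments reported in [2]. We ran no new simulations, and no proof depends on this section.

Test problem NCP4 of [2] has
$$F(x)=(x_1-2,\ \ x_2-x_3+x_2^3+3,\ \ x_2+x_3+2x_3^3-3),\qquad x^*=(2,0,1).$$
For $\phi_0$, the space $T$ is spanned by $(0,7,-1)$, and $\Sigma_h=\{\frac12(0.98)^p\}$. By Theorem 3.3, typical trajectories satisfy
$$\|x(t)-x^*\|\sim\big(2p(p-1)(0.98)^p\rho t\big)^{-1/(2p-2)}.$$

The runs in [2] stop when $\|\nabla\Psi\|\le10^{-6}$. As an approximation, treat the asymptotic law as exact. The run then stops at $|x_2|=z$, where
$$z=\Big(\frac{10^{-6}}{p\sqrt{0.98}}\Big)^{1/(2p-1)},\qquad\rho t=\frac{z^{2-2p}}{1.96\,p(p-1)},\qquad|\langle x,F(x)\rangle|\approx2z .$$
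Table 2 compares these values with [2, Table 2], reading the times reported there as values of $\rho t$.

| $p$ | predicted $\rho t$ | reported time | predicted gap | reported gap |
|---|---|---|---|---|
| 1.5 | 8.3E+2 | 8.3E+2 | 1.6E-3 | 1.6E-3 |
| 2 | 4.0E+3 | 4.0E+3 | 1.6E-2 | 1.6E-2 |
| 2.5 | 8.5E+3 | 8.5E+3 | 5.0E-2 | 5.1E-2 |
| 3 | 1.3E+4 | 1.3E+4 | 1.0E-1 | 1.0E-1 |
| 5 | 2.3E+4 | 2.3E+4 | 3.6E-1 | 4.0E-1 |

*Table 2: Leading-order predictions for NCP4 with $\phi_0$.*

The approximation loses accuracy as $p$ grows, since the run then stops farther from $x^*$.

Theorem 3.2 is also consistent with the opposite trends reported for $\phi_1$. For NCP4 we have $D=\operatorname{diag}(2,2,1)$, so $\omega^*$ increases with $p$. The reported time falls from $14$ at $p=1.01$ to $0.02$ at $p=7$. For NCP1 we have $D_{\max}\approx0.4015$, so $p^*\le1.1$. The smallest reported time occurs at $p=1.1$.

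## 5. Concluding Remarks

Near a regular solution, the role of $p$ is decided by the order $q$. If $q>1$, the worst-case decay is algebraic, and its exponent strictly worsens as $p$ grows. At an exponentially stable solution, the optimal exponent is a strictly log-concave function of $p$. It increases for all $p$ exactly when every entry of $x^*+F(x^*)$ is at least one.

The error bounds are local, as Example 3.1(a) shows they must be in general. The rates at non-regular solutions of nonlinear problems are not determined here.
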